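# Hypoellipticity and Trainability of Deep Stochastic Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep attention stacks train better from independent random value matrices than from identity ones. The theory of token clustering does not explain this. We study the attention-only model of Fedorov et al. (2026), with one head, a fixed score matrix and RMS normalization, acting on a whole dataset at once. Its large-depth limit is driven by only $d^2$ Brownian motions, where $d$ is the token dimension. For every $d\ge3$, every temperature, and any number of sequences of any length $N\ge2$, we prove that this diffusion satisfies Hörmander's condition exactly at the datasets without a permutation or sign symmetry. We deduce training guarantees at fixed width, with constants independent of depth. With high probability, the neural tangent kernel is uniformly positive on any prescribed ball around the initialization, and a large enough ball contains an exact interpolant. Gradient descent fits arbitrary labels through a scaled readout. After a noisy phase of depth-independent duration, it also fits targets drawn from any density, without output scaling. From identity initialization, it can fail on targets arbitrarily close to the initial output.

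## 1 Introduction

The layers of a Transformer (Vaswani et al., 2017) can be viewed as time steps of an interacting particle system. With identity weights, the tokens collapse to one cluster (Geshkovski et al., 2025). Fedorov et al. (2026) showed that independent random value matrices lead instead to a diffusion with common noise, under which two tokens may become antipodal. They also observed on CIFAR-10 that random value matrices give better accuracy than identity ones. Their clustering theorems do not account for this observation, since both terminal states have rank one.

Later work added random queries, keys and feedforward blocks (Koubbi et al., 2026; Agazzi et al., 2026), and related Lyapunov exponents to the size of gradients (Scardala et al., 2026). Fitting a dataset takes more than gradients of the right size. The weights must be able to move each token of each sequence independently of all the others.

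Convergence proofs usually obtain this property from width. In the model of Fedorov et al., one layer offers $d^2$ directions of motion, whereas $n$ sequences of $N$ tokens have $nN(d-1)$ degrees of freedom. All layers use the same attention function, so the missing directions can only arise through composition. We prove that composition produces all of them, and that initialization noise makes them available to gradient methods. Our contributions are as follows.

- **Exact hypoellipticity criterion (Thm. 1).** The value vector fields are bracket generating at a dataset if and only if it has no permutation or sign symmetry. The joint law of all tokens then has a smooth positive density on the set of such datasets (Cor. 1).
- **Loss landscape at fixed width (Thm. 2).** Near a random initialization, on balls of any fixed radius, the tangent kernel is bounded below uniformly in depth and there is no spurious local minimum. An exact interpolant lies at bounded distance.
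- **Convergence to zero loss (Thms. 3 and 4).** Gradient descent converges linearly for nearby targets, and for arbitrary labels with a scaled readout. A preliminary noisy phase extends this to distant targets.
- **Failure of identity initialization (Prop. 1).** On the same architecture, both the kernel bound and local convergence can fail without the noise.

**Notations.** We write $P_x^\perp y=y-\langle x,y\rangle x$. Vectors and weights carry the Euclidean (Frobenius) norm, and derivatives the operator norm. The Lie bracket is $[U,U']=DU'\,U-DU\,U'$, and $e^{tU}$ is the flow of $U$. Constants may depend on the dataset and on all fixed parameters, but never on the depth $L$.

## 2 Background and related work

**Controllability of attention.** Lie brackets yield interpolation theorems for neural ODEs (Cuchiero et al., 2020). For Transformers, the constructions of Geshkovski et al. (2024) and Alcalde et al. (2025) use feedforward blocks. Agrachev and Letrouit (2024) show that symmetries are the only obstruction for *generic* equivariant vector fields, and note that their theorem does not cover softmax attention. The closest result is that of Marcotte and Bruna (2026), who prove universal interpolation on a connected domain of full measure using two frozen *random* attention blocks. Our model has a single deterministic score matrix, so its weights offer no genericity to exploit. We also determine the exceptional datasets exactly.

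**Training of deep residual models.** Marion et al. (2024) prove convergence for residual networks whose width grows with the sample size. Barboni et al. (2026) obtain local convergence for infinitely deep and wide Transformers. Passing from a kernel bound to arbitrary labels by output scaling is due to Chizat et al. (2019).

**Rough initialization.** Gassiat and Suciu (2024) observed that, under Brownian initialization, gradient flow for a control system is governed by the Malliavin matrix. In continuous depth, and *assuming* the bracket condition, they show that interpolants lie at finite distance and singular controls do not. They prove global convergence for step-two nilpotent systems. The idea behind Thm. 2 is theirs, and builds on the roughness arguments of Norris (1986) and Hairer and Pillai (2013).

**Position of our work.** The main new ingredient is the bracket condition for softmax attention itself. We then prove depth-uniform estimates for the actual normalized layers with non-Gaussian weights. This gives convergence theorems with no nilpotency assumption and no relation between width and sample size.

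## 3 Deep Stochastic Transformers on a Dataset

### 3.1 Architecture and initialization

A dataset is a point $\boldsymbol X=(x_i^a)$ of $\mathcal M=((\mathbb S^{d-1})^N)^n$, where $a$ indexes sequences and $i$ indexes tokens.

**Assumption 1.** We have $d\ge3$, $N\ge2$, $n\ge1$ and $\beta>0$, and the query and key matrices satisfy $Q^\top K=\mathrm{Id}$.

Attention and the layer map are
$$
\mathsf A_i^a=\frac{\sum_j e^{\beta\langle x_i^a,x_j^a\rangle}x_j^a}{\sum_j e^{\beta\langle x_i^a,x_j^a\rangle}},
\qquad
f(\boldsymbol X,V)_i^a=\frac{x_i^a+V\mathsf A_i^a}{\|x_i^a+V\mathsf A_i^a\|}.
$$
The trainable weights are $\theta=(V_0,\dots,V_{L-1})$, and the network computes
$$
\boldsymbol X_0=\boldsymbol X,\qquad \boldsymbol X_{\ell+1}=f\big(\boldsymbol X_\ell,V_\ell/\sqrt L\big),\qquad \Phi_L(\theta)=\boldsymbol X_L. \tag{1}
$$
This map is smooth when $\max_\ell\|V_\ell\|<\sqrt L$. Its tangent kernel is the operator $\Theta_L(\theta)=D\Phi_L(\theta)D\Phi_L(\theta)^\top$ on $T_{\Phi_L(\theta)}\mathcal M$.

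**Assumption 2.** The entries of the initialization $\theta^0$ are i.i.d., centered and bounded, with variance $\sigma^2>0$. Their law does not depend on $L$.

Both assumptions are in force below, except that Prop. 1 uses a different initialization.

### 3.2 Symmetries

Let $\mathcal G$ be the finite group generated by permuting the tokens of one sequence, negating one sequence, and permuting the sequences. Every layer commutes with $\mathcal G$.

**Definition 1.** A dataset is **admissible** if no nontrivial element of $\mathcal G$ fixes it. Equivalently, each sequence has distinct tokens, and the $2n$ sets $\pm\{x_1^a,\dots,x_N^a\}$ are pairwise different.

Different sequences may share tokens. The admissible set $\mathcal M^\circ$ is open. Its complement lies in finitely many submanifolds $\{x_i^a=\pm x_j^b\}$ of codimension $d-1\ge2$, so $\mathcal M^\circ$ is connected and has full measure.

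## 4 Hypoellipticity of the Continuous Time Limit

For $V\in\mathbb R^{d\times d}$, define the vector field $F_V=(P^\perp_{x_i^a}V\mathsf A_i^a)_{a,i}$ on $\mathcal M$. Let $F_1,\dots,F_{d^2}$ correspond to the elementary matrices, and let $\mathfrak g$ be the Lie algebra they generate.

As $L\to\infty$, $\Phi_L(\theta^0)$ converges in law to the time-one value of
$$
dx_i^a=\tfrac{(1-d)\sigma^2}{2}\|\mathsf A_i^a\|^2x_i^a\,dt+\sigma P^\perp_{x_i^a}\big[dW_t\,\mathsf A_i^a\big], \tag{2}
$$
where all tokens share one matrix Brownian motion $W$. This is Thm. 1 of Fedorov et al. for $n=1$. For general $n$ it follows from the same moment computation and the Markov chain limit theorem of Stroock and Varadhan (1979, §11.2). The generator of (2) is $\frac{\sigma^2}{2}\sum_kF_k^2$ plus a smooth vector field.

**Theorem 1 (Hörmander's condition for attention).** *We have $\mathfrak g(\boldsymbol X)=T_{\boldsymbol X}\mathcal M$ if and only if $\boldsymbol X$ is admissible.*

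**Corollary 1.** *Started from an admissible dataset, the solution of (2) stays in $\mathcal M^\circ$. At every time $t>0$ it has a density $p_t$ that is smooth and strictly positive on $\mathcal M^\circ$.*

The proofs are in App. A. They use clustering as a tool. Near a cluster, one value matrix acts as a dilation, which reduces the problem to an algebra of polynomial vector fields. There, normalization supplies conformal fields and the softmax supplies linear fields. Each family alone is finite dimensional, but together they can move a single token.

For a fixed admissible dataset, a determinant of brackets is analytic in $(Q,K)$. The bracket condition therefore also holds for almost every pair $(Q,K)$ shared across layers. Thm. 2(i) and Thm. 3 use only this condition and smoothness, so they cover that case too.

## 5 Training

For a target $\boldsymbol Y\in\mathcal M$, let $\mathcal L_{\boldsymbol Y}(\theta)=\frac12\|\Phi_L(\theta)-\boldsymbol Y\|^2$. In Thms. 2–4, the input $\boldsymbol X$ is admissible and $\delta\in(0,1)$ is fixed.

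### 5.1 The loss landscape

**Theorem 2 (Depth-uniform landscape).**

*(i) For every $R>0$ there are $\lambda,C>0$ such that, for all large $L$, with probability at least $1-\delta$,*
$$
\Theta_L(\theta)\succeq\lambda\,\mathrm{Id},\qquad \|D\Phi_L(\theta)\|+\|D^2\Phi_L(\theta)\|\le C
\qquad\text{whenever }\|\theta-\theta^0\|\le R.
$$

*(ii) For every admissible $\boldsymbol Y$ there is $R_0$ such that, for all large $L$, with probability at least $1-\delta$, some $\theta$ with $\|\theta-\theta^0\|\le R_0$ satisfies $\Phi_L(\theta)=\boldsymbol Y$.*

The proof is in App. B. By (i), at a critical point of $\mathcal L_{\boldsymbol Y}$ in the ball, each output token equals its target or the antipode of its target. An antipode gives a negative Hessian direction. Hence every local minimum in the ball has zero loss.

Admissibility cannot be dropped. A symmetry of $\boldsymbol X$ confines the output to a proper submanifold, so $\Theta_L$ is then singular for all weights.

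### 5.2 Gradient descent

To treat real labels $y\in\mathbb R^{nN}$, draw $e$ uniformly from $\mathbb S^{d-1}$, independently of $\theta^0$, and set
$$
\hat y_i^a(\theta)=\alpha\big\langle e,\Phi_L(\theta)_i^a-\Phi_L(\theta^0)_i^a\big\rangle,
\qquad \mathcal L_y(\theta)=\tfrac1{2\alpha^2}\|\hat y(\theta)-y\|^2 .
$$

**Theorem 3 (Linear convergence).** *There are $r,c\in(0,1)$ and $\gamma,C>0$ such that, for all large $L$, the following holds with probability at least $1-\delta$. Let $\mathcal L$ be either*

*(i) $\mathcal L_{\boldsymbol Y}$, for any $\boldsymbol Y$ with $\|\boldsymbol Y-\Phi_L(\theta^0)\|\le r$; or*

*(ii) $\mathcal L_y$, for any labels $y$ and any $\alpha>\|y\|/r$.*

*Then the iterates $\theta^{j+1}=\theta^j-\gamma\nabla\mathcal L(\theta^j)$ converge, and $\mathcal L(\theta^j)\le(1-c)^j\mathcal L(\theta^0)$. Moreover,*
$$
\frac{V_\ell^j}{\sqrt L}=\frac{V_\ell^0}{\sqrt L}+\frac{D_\ell^j}{L},
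\qquad \|D_\ell^j\|\le C,\qquad \|D_\ell^j-D_{\ell'}^j\|\le C\Big|\frac{\ell-\ell'}L\Big|^{2/5}. \tag{3}
$$

Fedorov et al. model a trained layer as noise of order $L^{-1/2}$ plus a drift of order $L^{-1}$. Equation (3) derives this scaling from training, with a matrix-valued Hölder drift. See Zhang and Hayou (2026) for a related statement on linear networks.

### 5.3 Distant targets

In Thm. 3 the tokens move little. For targets at distance of order one, we first add noise to training. Let $\theta^0$ be uniform on the cube $[-\sqrt3\sigma,\sqrt3\sigma]^{Ld^2}$. Starting from $\theta^0$, run
$$
d\theta_s=-\nabla\mathcal L_{\boldsymbol Y}(\theta_s)\,ds+\sqrt{2T}\,dB_s, \tag{4}
$$
with normal reflection at the boundary of the cube, until time $S$. Then run plain gradient descent from $\theta_S$.

**Theorem 4 (Global convergence).** *Let $\boldsymbol Y$ be drawn from any probability density on $\mathcal M$, independently of $\theta^0$ and $B$. There are $T,S,\gamma>0$ and $c\in(0,1)$ such that, for all large $L$, with probability at least $1-\delta$, the loss after $j$ gradient steps of size $\gamma$ is at most $(1-c)^j$ for every $j$.*

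This covers uniformly random targets, and any fixed target after an arbitrarily small random perturbation. The number of parameters $Ld^2$ does not enter the training time.

### 5.4 Contrast with identity initialization

**Proposition 1.** *Initialize each $V_\ell$ at an arbitrary scalar multiple of $\mathrm{Id}$ for which (1) is defined. Let $\boldsymbol x=(x_1,\dots,x_N)$ be a sequence.*

*(i) On any dataset of rotated copies of $\boldsymbol x$, the initial kernel has rank at most $Nd^5$, whatever $n$ and $L$.*

*(ii) Let $N<d$, and let $G\subset O(d)$ be the symmetry group of a regular simplex. For almost every $\boldsymbol x$, the dataset $(g\boldsymbol x)_{g\in G}$ is admissible. For targets $\boldsymbol Y=(g\boldsymbol y)_{g\in G}$ and any step sizes, every gradient descent iterate satisfies*
$$
\mathcal L_{\boldsymbol Y}\ge\tfrac{|G|}2\sum_i\operatorname{dist}\big(y_i,\operatorname{span}(x_1,\dots,x_N)\big)^2 .
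$$
*This bound is positive for some targets arbitrarily close to the initial output.*

Thus Thm. 2(i) and Thm. 3(i) both fail for identity initialization, however it is scaled. Thms. 3 and 4 and Prop. 1 are proved in App. C.

## Conclusion

The noise in the value matrices reaches every degree of freedom of any dataset without symmetries. As a result, a single-head attention stack of fixed width can be trained to interpolate arbitrarily many sequences, at rates independent of depth.

Our constants are not explicit in $n$ and $N$, and our bound on the duration of the noisy phase is exponential in $1/T$. We do not prove that noiseless gradient descent reaches distant targets without output scaling. The results concern optimization and say nothing about generalization.

## Impact statement

This work is mathematical, and we see no specific societal risk in it.

## References

- Agazzi, Bruno, Mosig García, Saviozzi, Romito (2026). Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898.
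- Agrachev, Letrouit (2024). Generic controllability of equivariant systems and applications to particle systems and neural networks. arXiv:2404.08289.
- Agrachev, Sachkov (2004). *Control Theory from the Geometric Viewpoint.* Springer.
- Alcalde, Fantuzzi, Zuazua (2025). Exact sequence interpolation with transformers. arXiv:2502.02270.
- Arnold (1988). *Geometrical Methods in the Theory of Ordinary Differential Equations.* Springer.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Barboni, de Hoop, Furuya, Peyré (2026). Training infinitely deep and wide transformers. arXiv:2605.17660.
- Bony (1969). Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier* 19.
- Chizat, Oyallon, Bach (2019). On lazy training in differentiable programming. *NeurIPS.*
- Criscitiello, Rebjock, McRae, Boumal (2024). Synchronization on circles and spheres with nonlinear interactions. arXiv:2405.18273.
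- Cuchiero, Larsson, Teichmann (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2.
- Davie (2008). Differential equations driven by rough paths: an approach via discrete approximation. *Appl. Math. Res. Express.*
- Fedorov, Sander, Elie, Marion, Laurière (2026). Clustering in deep stochastic transformers. arXiv:2601.21942.
- Gassiat, Suciu (2024). A gradient flow on control space with rough initial condition. arXiv:2407.11817.
- Geshkovski, Letrouit, Polyanskiy, Rigollet (2025). A mathematical perspective on transformers. *Bull. AMS* 62.
- Geshkovski, Rigollet, Ruiz-Balet (2024). Measure-to-measure interpolation using transformers. arXiv:2411.04551.
- Hairer, Pillai (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.* 41.
- Hörmander (1967). Hypoelliptic second order differential equations. *Acta Math.* 119.
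- Koubbi, Geshkovski, Rigollet (2026). Homogenized transformers. arXiv:2604.01978.
- Marcotte, Bruna (2026). Universal interpolation for deep residual self-attention networks. arXiv:2610.01981.
- Marion, Wu, Sander, Biau (2024). Implicit regularization of deep residual networks towards neural ODEs. *ICLR.*
- Markdahl, Thunberg, Gonçalves (2018). Almost global consensus on the n-sphere. *IEEE Trans. Automat. Control* 63.
- Norris (1986). Simplified Malliavin calculus. *Séminaire de Probabilités XX.*
- Scardala, Romito, Agazzi, Bruno (2026). Clustering and trainability thresholds for deep stochastic transformers. arXiv:2612.46652.
- Stroock, Varadhan (1979). *Multidimensional Diffusion Processes.* Springer.
- Vaswani et al. (2017). Attention is all you need. *NeurIPS.*
- Zhang, Hayou (2026). Width and depth limits commute during training in linear residual networks. arXiv:2610.30729.

## A Hypoellipticity

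**Outline of the analysis.** We expand the vector fields near clustered configurations (Lemma 1) and give a criterion for moving one token at a time (Lemma 2). This yields full rank near a single cluster (Lemma 3). We then show that an admissible sequence cannot be trapped near an antipodal configuration (Lemma 4).

### A.1 Background

The *orbit* of a point under a Lie algebra of vector fields is the set of points reached by composing flows for positive or negative times. We use three known facts.

1. **Orbit theorem** (Agrachev and Sachkov, 2004, Ch. 5). For analytic fields, each orbit is a connected immersed analytic submanifold, whose tangent space is the evaluation of the algebra. In particular, the rank of the algebra is constant on orbits.
2. **Poincaré linearization** (Arnold, 1988, Ch. 5). An analytic field $-\xi+O(|\xi|^2)$ is conjugate to $-\xi$ by an analytic change of coordinates tangent to the identity.
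3. **Deterministic clustering** (Markdahl et al., 2018; Criscitiello et al., 2024; Geshkovski et al., 2025, Thm. 6.1). Under Assumption 1, the flow of $F_{\mathrm{Id}}$ drives almost every sequence to a single cluster.

The flows of $\mathfrak g$ are diffeomorphisms that commute with $\mathcal G$, so they preserve admissibility.

### A.2 Expansion near a clustered configuration

Fix $u\in\mathbb S^{d-1}$. We treat two base points $\boldsymbol X_*$ together, and in each case divide the tokens into *groups*.

- **(S)** All tokens equal $u$. The groups are the sequences. Set $p=1$ and $p^*=0$.
- **(A)** We have $n=1$, half the tokens equal $u$, and half equal $-u$. The groups are the two halves. Set $p=e^\beta/(e^\beta+e^{-\beta})$ and $p^*=1-p$.

Put $\rho=p-p^*>0$, and let $s_iu$ be the base position of token $i$. We use stereographic coordinates $\xi_i\in u^\perp$, defined by
$$
s_ix_i=\frac{(1-|\xi_i|^2/4)u+\xi_i}{1+|\xi_i|^2/4}.
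$$
For token $i$, let $m$ and $\Sigma$ be the mean and covariance of the coordinates in its group. Put
$$
\tau=\operatorname{tr}\Sigma,\qquad \zeta_i=\xi_i-m,\qquad q=|m|^2+\tau,\qquad r_i=|\xi_i-m|^2+\tau.
$$
Starred versions use the mean and covariance of the other group in case (A). In case (S) they are always multiplied by $p^*=0$. Finally, define
$$
\mu_i=\frac{pm-p^*m^*}\rho,\qquad
\nu_i=\frac{pq-p^*q^*+2\beta pp^*(r_i+r_i^*)}\rho,\qquad
J_w(\xi)=|\xi|^2w-2\langle w,\xi\rangle\xi .
$$

We specify a vector field by its $i$-th component, and write $E=\xi_i$ for the Euler field. Then $[E,U]=(k-1)U$ when $U$ is homogeneous of degree $k$. Let $\mathfrak h$ be the span of the lowest-order homogeneous terms of the elements of $\mathfrak g$. It is a Lie algebra of polynomial fields.

Call a coordinate vector *separated* if each group has distinct entries and different groups occupy different sets of positions.

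**Lemma 1.** *(a) For all $v,w\in u^\perp$ and all linear maps $M$ of $u^\perp$, the algebra $\mathfrak h$ contains*
$$
w,\qquad E,\qquad M\mu_i,\qquad \langle v,\mu_i\rangle\xi_i,\qquad
B_w=J_w(\xi_i)-\nu_iw+2\langle\mu_i,w\rangle\xi_i .
$$
*It also contains a cubic field $C_M$ such that, on any sequence whose group means vanish,*
$$
C_M=\tfrac\beta\rho M(p\Sigma+p^*\Sigma^*)\xi_i+(\text{a vector depending only on the group}). \tag{5}
$$

*(b) The basin of attraction $\Omega$ of $\boldsymbol X_*$ under $F_{uu^\top}$ is open. There is a diffeomorphism $\Lambda$ from $\Omega$ onto the coordinate space that commutes with the stabilizer of $\boldsymbol X_*$ in $\mathcal G$. In the chart $\Lambda$, admissible points are separated and $\mathfrak h(\xi)\subset\mathfrak g(\xi)$ for all $\xi$. Each $\mathfrak h$-orbit lies in a $\mathfrak g$-orbit.*

*Proof.* (a) Write $O_k$ for terms of order at least $k$. In stereographic coordinates, the field $P_x^\perp(b_0u+b)$ with $b\perp u$ reads $-b_0\xi+b+\frac14J_b(\xi)$. The vector $s_ix_i$ is driven by $Vs_i\mathsf A_i$.

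We have $s_is_j\langle x_i,x_j\rangle=1-\frac12|\xi_i-\xi_j|^2+O_4$. Hence token $i$ gives its own group the total attention weight $p-\frac\beta2pp^*(r_i+r_i^*)+O_4$. Therefore
$$
\rho^{-1}\langle u,s_i\mathsf A_i\rangle=1-\tfrac12\nu_i+O_4,\qquad
\rho^{-1}P_u^\perp s_i\mathsf A_i=\mu_i+c_i+O_5,
$$
where $c_i$ is cubic.

Within the own group, the softmax shifts the mean by $\beta\Sigma\xi_i$, up to a cubic term independent of $i$. Within the other group, it shifts the mean by $-\beta\Sigma^*\xi_i$ in the same sense. When the means vanish, $c_i$ thus equals $\frac\beta\rho(p\Sigma+p^*\Sigma^*)\xi_i$ plus a group constant.

After division by $\rho$, the generators are
$$
\begin{aligned}
F_{uu^\top}&=-\xi_i+\tfrac12\nu_i\xi_i+O_5, &
F_{wu^\top}&=w+\tfrac14J_w(\xi_i)-\tfrac12\nu_iw+O_4,\\
F_{uv^\top}&=-\langle v,\mu_i\rangle\xi_i+O_4, &
F_M&=M\mu_i+Mc_i+\tfrac14J_{M\mu_i}(\xi_i)+O_5 .
\end{aligned}
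$$
Their leading terms give the first four fields. The derivative of $\nu_i$ along the common translation $w$ is $2\langle\mu_i,w\rangle$, so
$$
[F_{uu^\top},F_{wu^\top}]-F_{wu^\top}=-\tfrac12B_w+O_4 .
$$
Similarly, $-\frac12[F_{uu^\top},F_M]=C_M+O_5$, where
$$
C_M=Mc_i+\tfrac14J_{M\mu_i}(\xi_i)-\tfrac14[\nu_i\xi_i,M\mu_i].
$$
Where the means vanish, $M\mu_i=0$. The last bracket is then the derivative of $M\mu_i$ along $\nu_i\xi_i$, which is constant on groups. This proves (5).

(b) The linear part of the normalized field $F_{uu^\top}$ is $-E$, so $\Omega$ is open. Poincaré's conjugacy extends along the flow to the diffeomorphism
$$
\Lambda=\lim_{t\to\infty}e^t\,\xi\circ e^{tF_{uu^\top}}
$$
of $\Omega$ onto the coordinate space. The stabilizer of $\boldsymbol X_*$ acts on coordinates by permuting the groups and the tokens within each group. It therefore commutes with $\Lambda$, and admissible points are mapped to separated ones.

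Since $\Lambda$ is tangent to the identity, it does not change lowest-order terms. In the chart $\Lambda$, dilations are flows of $\mathfrak g$. Hence $\mathfrak g(\varepsilon\xi)=\mathfrak g(\xi)$ as subspaces, for every $\varepsilon>0$. If $U\in\mathfrak g$ has lowest-order term $U_k$ of degree $k$, then
$$
U_k(\xi)=\lim_{\varepsilon\to0}\varepsilon^{-k}U(\varepsilon\xi)\in\mathfrak g(\xi).
$$
So the fields of $\mathfrak h$ are tangent to every $\mathfrak g$-orbit, and their flows preserve these orbits. ∎

### A.3 Moving one token at a time

**Lemma 2.** *Let $\mathcal N$ be an immersed submanifold of the coordinate space consisting of separated points. Let $\mathcal C$ be a nonempty set of groups whose means coincide on $\mathcal N$, and fix $\kappa\ne0$. Suppose that every tangent space of $\mathcal N$ contains the vectors that vanish outside $\mathcal C$ and are given on $\mathcal C$ by*
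$$
w,\qquad M\zeta_i,\qquad \kappa|\zeta_i|^2w-2\langle w,\zeta_i\rangle\zeta_i, \tag{6}
$$
*for all $w$ and $M$. Then $\mathcal C$ is a single group, and the tangent spaces contain every vector supported on that group.*

*Proof.* A polynomial field $U$ on $u^\perp$ acts on configurations by moving each token of $\mathcal C$ with velocity $U(\xi_i)$ and fixing the others. The fields whose action is tangent to $\mathcal N$ form a Lie algebra $\mathfrak a$. Tangency is a pointwise condition and $m$ is common to $\mathcal C$. So (6) shows that $\mathfrak a$ contains all affine fields and all fields $\kappa|z|^2w-2\langle w,z\rangle z$.

Choose any orthonormal coordinates $z_1,\dots,z_{d-1}$, and take $w=e_2$. The monomial $z_1^2\partial_2$ is the only term of this quadratic field with its weight under the diagonal linear fields. Hence it belongs to $\mathfrak a$. So does
$$
U=[z_2\partial_1,z_1^2\partial_2]=2z_1z_2\partial_2-z_1^2\partial_1 .
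$$
Since $[U,z_1^j\partial_2]=-(j+2)z_1^{j+1}\partial_2$, the algebra $\mathfrak a$ contains $\chi(\langle v,z\rangle)w$ for every polynomial $\chi$ and all $v\perp w$.

At a given point of $\mathcal N$, choose $v$ so that $\langle v,\cdot\rangle$ separates the positions occupied by $\mathcal C$. By Lagrange interpolation, we can move the tokens at one position in any direction of $v^\perp$ while fixing all others. Two nonparallel choices of $v$, which exist because $d\ge3$, give all directions.

If $\mathcal C$ contained two groups, some position would be occupied by only one of them. Moving it would change one mean and not the other, which is impossible on $\mathcal N$. So $\mathcal C$ is a single group, and each of its positions holds one token. ∎

### A.4 Full rank near a single cluster

**Lemma 3.** *Suppose the orbit closure of an admissible dataset contains a point at which each sequence is a single cluster. Then $\mathfrak g$ has full rank at that dataset.*

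*Proof.*

**Step 1. [Reduction]** Choose $u$ orthogonal to none of the clusters. After negating some sequences, we may assume that all clusters have positive inner product with $u$. Under $F_{uu^\top}$, a cluster follows $\dot x=\langle u,x\rangle P_x^\perp u$ and converges to $u$. The orbit therefore meets the open basin $\Omega$ of case (S). By Lemma 1(b), it suffices to show that an $\mathfrak h$-orbit $\mathcal N$ of separated points has full dimension.

Call two sequences equivalent if their means agree on all of $\mathcal N$. By analyticity, inequivalent sequences have different means on a dense open subset $\mathcal N'\subset\mathcal N$. Fix an equivalence class $\mathcal C$. Every tangent vector to $\mathcal N$ has the same average over each sequence of $\mathcal C$.

**Step 2. [Two quadratic fields]** In case (S) we have $\mu_i=m$ and $\nu_i=|m|^2+\tau$. Put $\widetilde J_w=J_w(\zeta_i)-\tau w+2\Sigma w$, which has average zero on each sequence. Expanding $\xi_i=m+\zeta_i$ gives
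$$
B_w=2\big(\langle m,\zeta_i\rangle w-\langle w,\zeta_i\rangle m\big)+\widetilde J_w-2\Sigma w .
$$
The field $m\in\mathfrak h$ dilates the means and fixes the $\zeta_i$. Under the bracket with this field, the three summands are eigenvectors with eigenvalues $1$, $0$ and $-1$. Hence $\widetilde J_w$ and $\Sigma w$ belong to $\mathfrak h$. By the last sentence of Step 1, $\Sigma$ is then common to the sequences of $\mathcal C$.

We also have $[\Sigma w,Mm]=M\Sigma w$. Summing over $w=e_j$ and $M=ze_j^\top$ shows that $\tau z\in\mathfrak h$ for every $z\in u^\perp$.

**Step 3. [Localization]** Put $\psi=\langle v,m\rangle$, so that $\psi E\in\mathfrak h$. All formulas in this step are read sequence by sequence. For $U\in\mathfrak h$ homogeneous of degree $k\ge2$, let $U\psi$ be the derivative of $\psi$ along $U$, and define
$$
U^{(j)}=(k+j-2)\psi^jU-j\psi^{j-1}(U\psi)E .
$$
Direct computation gives $U^{(1)}=[\psi E,U]$ and $[\psi E,U^{(j)}]=(k+j-2)U^{(j+1)}$. Thus, for every polynomial $\chi$,
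$$
\big((k-2)\chi(\psi)+\psi\chi'(\psi)\big)U-\chi'(\psi)(U\psi)E\in\mathfrak h. \tag{7}
$$

Fix a point of $\mathcal N'$, and choose $v$ so that $\psi$ takes different values on different classes. We claim that the restriction of $U$ to $\mathcal C$, extended by zero, is tangent to $\mathcal N$ at this point in two cases.

- If $k=3$, choose $\chi$ equal to $1$ at the value of $\psi$ on $\mathcal C$ and to $0$ at the other values, with $\chi'=0$ at all of them. Then apply (7).
- If $k=2$ and $U\psi\equiv0$, then $\psi^jU\in\mathfrak h$ for all $j\ge0$, and Lagrange interpolation applies.

The claim covers $C_M$, $\widetilde J_w$, and $\tau z$ for $z\perp v$. Varying $v$ gives every $z$.

**Step 4. [Conclusion]** Since $\tau>0$, all translations of $\mathcal C$ are tangent to $\mathcal N'$. Together with $\widetilde J_w$, they give the first and third vectors in (6), with $\kappa=1$.

Translating all tokens preserves $\mathcal N'$, its tangent spaces and the $\zeta_i$. To obtain the second vector, we may therefore assume that $m=0$ on $\mathcal C$. Then (5) gives $\beta M\Sigma\zeta_i$ plus a constant, which is common to $\mathcal C$ by Step 1 and can be subtracted. Each $\zeta_i$ lies in the range of $\Sigma$. Replacing $M$ by $M\Sigma^\dagger/\beta$, where $\Sigma^\dagger$ is the pseudoinverse at this point, gives $M\zeta_i$.

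Lemma 2 now applies to every class, so $\mathcal N$ has full dimension. ∎

### A.5 Escaping the antipodal configuration

**Lemma 4.** *Let $n=1$. The orbit closure of every admissible sequence contains a single cluster.*

*Proof.* Let $\mathcal K$ be the orbit closure, a compact invariant set. Suppose that it contains no single cluster.

**Step 1. [Minimal configurations are balanced and antipodal]** Let $\boldsymbol Z\in\mathcal K$ have the fewest distinct tokens, and let $\mathcal K'$ be its orbit closure. Equal tokens stay equal, and by minimality no new coincidence occurs in $\mathcal K'$. Take two distinct tokens $i,j$ of $\boldsymbol Z$, and maximize $\langle x_i,x_j\rangle$ over $\mathcal K'$. The maximum is less than $1$. At a maximizer,
$$
\langle P^\perp_{x_i}x_j,V\mathsf A_i\rangle+\langle P^\perp_{x_j}x_i,V\mathsf A_j\rangle=0\qquad\text{for all }V .
$$
If the maximum exceeds $-1$, the two projected vectors are linearly independent. This forces $\mathsf A_i=\mathsf A_j=0$.

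However, $\mathsf A_i$ is the gradient at $x_i$ of $x\mapsto\beta^{-1}\log\sum_ke^{\beta\langle x,x_k\rangle}$. The second derivative of this function in the direction $x_i-x_j$ is $\beta$ times a weighted variance of $k\mapsto\langle x_i-x_j,x_k\rangle$. It is positive, because the values at $k=i$ and $k=j$ differ. Hence $\mathsf A_i\ne\mathsf A_j$, and the maximum equals $-1$.

So $\boldsymbol Z$ has $N_\pm$ tokens at $\pm u$ for some $u$, and it stays antipodal under all flows. This requires the two attention vectors to be opposite:
$$
\frac{N_+e^\beta-N_-e^{-\beta}}{N_+e^\beta+N_-e^{-\beta}}=\frac{N_-e^\beta-N_+e^{-\beta}}{N_-e^\beta+N_+e^{-\beta}}.
$$
Thus $N_+=N_-$, and $\boldsymbol Z$ is a base point of type (A). The original orbit meets its basin. By Lemma 1(b), in the chart $\Lambda$ it contains an $\mathfrak h$-orbit $\mathcal N$ of separated points. We label the two groups by $\pm$.

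**Step 2. [The two means agree on $\mathcal N$]** The flow of $\rho\mu_i-E\in\mathfrak h$ preserves $m^+-m^-$. Since $\rho<1$, it sends $m^++m^-$ and every $\zeta_i$ to zero. If $m^+\ne m^-$ somewhere on $\mathcal N$, this flow converges to a point where the two groups are collapsed at different positions.

By the equivariance of $\Lambda$, the corresponding point of $\mathcal K$ has at most two distinct tokens, and they are not antipodal. It is not a single cluster, so it has the fewest distinct tokens in $\mathcal K$. This contradicts Step 1.

**Step 3. [Contradiction]** By Step 2, tangent vectors to $\mathcal N$ have equal averages on the two groups. Translate a given point of $\mathcal N$ so that $m^\pm=0$. Put
$$
\kappa=1-\frac{4\beta pp^*}\rho=1-\frac{2\beta}{\sinh2\beta}\in(0,1).
$$
On the group $\pm$, Lemma 1 gives
$$
B_w=\kappa|\xi_i|^2w-2\langle w,\xi_i\rangle\xi_i-\Big(\frac{p\tau^\pm-p^*\tau^\mp}\rho+(1-\kappa)\frac{\tau^++\tau^-}2\Big)w .
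$$
Equating the two averages for all $w$ yields
$$
(\kappa-\rho^{-1})(\tau^+-\tau^-)\,\mathrm{Id}=2(\Sigma^+-\Sigma^-).
$$
Since $\kappa<1<\rho^{-1}$, taking traces gives $\tau^+=\tau^-$, and then $\Sigma^+=\Sigma^-$.

Up to a common translation, $B_w$ is therefore the third vector in (6). The two group constants in (5) agree, because they are the averages of a tangent vector. So $C_M$ gives the second vector in (6), as in Lemma 3. Lemma 2 thus applies with $\mathcal C$ consisting of both groups, which is a contradiction. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* If a nontrivial $g\in\mathcal G$ fixes $\boldsymbol X$, then $\mathfrak g$ is tangent to the proper submanifold fixed by $g$. The rank at $\boldsymbol X$ is therefore not full.

Conversely, Lemmas 3 and 4 give full rank at admissible points when $n=1$. For general $n$, let $\mathcal O$ be the orbit of an admissible dataset. By the case $n=1$, the projection of $\mathcal O$ to each sequence is a submersion, so preimages of null sets are null. By the deterministic clustering theorem, there is a point of $\mathcal O$ from which the flow of $F_{\mathrm{Id}}$ collapses every sequence. Lemma 3 concludes. ∎

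*Proof of Corollary 1.* Equation (2) generates a flow of diffeomorphisms that commute with $\mathcal G$, so the solution stays in $\mathcal M^\circ$. Its law solves the forward Kolmogorov equation on $(0,\infty)\times\mathcal M^\circ$. By Thm. 1 and Hörmander (1967), every distributional solution of this equation is smooth.

By the maximum principle of Bony (1969), the zeros of a nonnegative solution propagate along the flows of the $F_k$. Since $\mathcal M^\circ$ is connected and its orbits are open, it is a single orbit. A zero of $p_t$ would thus give $p_t\equiv0$, which is impossible. ∎

## B Depth-Uniform Estimates

### B.1 Discrete rough path bounds

For vectors $\omega_0,\dots,\omega_{L-1}$ and integers $0\le s\le t\le L$, put
$$
\Delta_{st}=\frac{t-s}L,\qquad w_{st}=\sum_{s\le\ell<t}\omega_\ell,\qquad
\mathbb W_{st}=\sum_{s\le\ell<t}w_{s\ell}\otimes\omega_\ell .
$$
For $s\le r\le t$, these satisfy
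$$
\mathbb W_{st}=\mathbb W_{sr}+\mathbb W_{rt}+w_{sr}\otimes w_{rt}. \tag{8}
$$
Call $\omega$ *$\Gamma$-regular* if $|w_{st}|\le\Gamma\Delta_{st}^{2/5}$, $|\mathbb W_{st}|\le\Gamma\Delta_{st}^{4/5}$ and $|\omega_\ell|^2\le\Gamma/L$ for all indices. Call $\theta$ regular if $\omega_\ell=V_\ell/\sqrt L$ is.

**Lemma 5.** *(a) There is $\Gamma=\Gamma(\delta)$ such that $\theta^0$ is $\Gamma$-regular with probability at least $1-\delta$.*

*(b) If $\omega$ is $\Gamma$-regular and $L\sum_\ell|h_\ell|^2\le R^2$, then $\omega+h$ is $\Gamma'$-regular, where $\Gamma'$ depends only on $\Gamma$ and $R$.*

*Proof.* (a) Burkholder's inequality gives $\mathbb E|w_{st}|^{20}\le C\Delta_{st}^{10}$ and $\mathbb E|\mathbb W_{st}|^{20}\le C\Delta_{st}^{20}$. So an interval violates one of the first two bounds with probability at most $C\Gamma^{-20}\Delta_{st}^2$. The sum of these probabilities over all dyadic intervals $[j2^k,(j+1)2^k]\subset[0,L]$ is $O(\Gamma^{-20})$.

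Every interval is a union of dyadic ones, with at most two of each length. By (8), the bounds extend to all intervals with a larger constant. The third bound holds because the entries are bounded.

(b) We have $\sum_{s\le\ell<t}|h_\ell|\le R\Delta_{st}^{1/2}$. The new terms in $\mathbb W_{st}$ are
$$
\sum_\ell w_{s\ell}\otimes h_\ell,\qquad \sum_\ell h_\ell\otimes w_{\ell+1,t},\qquad \sum_{j<\ell}h_j\otimes h_\ell .
$$
Each is $O(\Delta_{st}^{4/5})$. The other two bounds are immediate. ∎

The next estimate follows Davie (2008).

**Lemma 6.** *Let $\omega$ be $\Gamma$-regular, and let $b$ be bounded with two bounded derivatives. Suppose that $z_{\ell+1}=z_\ell+b(z_\ell)\omega_\ell+\epsilon_\ell$ with $|\epsilon_\ell|\le\Gamma/L$. Then*
$$
|z_t-z_s-b(z_s)w_{st}|\le C\Delta_{st}^{4/5},
$$
*where $C$ depends only on $\Gamma$, $\|b\|_{C^2}$ and the dimensions.*

*Proof.* Define $b'(z)(v\otimes v')=Db(z)[b(z)v]v'$ and
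$$
I_{st}=z_t-z_s-b(z_s)w_{st}-b'(z_s)\mathbb W_{st}-\sum_{s\le\ell<t}\epsilon_\ell .
$$
Then $I_{s,s+1}=0$, and (8) gives
$$
I_{st}-I_{sr}-I_{rt}=\big(b(z_r)-b(z_s)-Db(z_s)[b(z_s)w_{sr}]\big)w_{rt}+\big(b'(z_r)-b'(z_s)\big)\mathbb W_{rt}.
$$
If $|I_{sr}|\le\Delta_{sr}^{4/5}$, Taylor's formula bounds the right side by $C_1\Delta_{st}^{6/5}$.

Put $C_2=2C_1/(1-2^{-1/5})$, and choose $\Delta_0>0$ with $C_2\Delta_0^{2/5}\le1$. We show by induction on $t-s$ that $|I_{st}|\le C_2\Delta_{st}^{6/5}$ whenever $\Delta_{st}\le\Delta_0$. Split the interval at $r=\lfloor(s+t)/2\rfloor$ and at $r+1$. The outer pieces have at most half the length, so
$$
|I_{st}|\le(2^{-1/5}C_2+2C_1)\Delta_{st}^{6/5}=C_2\Delta_{st}^{6/5}.
$$
This proves the lemma on short intervals. A longer interval is a union of boundedly many short intervals or single steps. ∎

Extend $f(\boldsymbol X,V)-\boldsymbol X$ smoothly to the ambient space, with compact support in $\boldsymbol X$ and vanishing at $V=0$. For small $V$,
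$$
f(\boldsymbol X,V)=\boldsymbol X+\sum_kF_k(\boldsymbol X)V^k+O(\|V\|^2),
$$
where $V^k$ are the entries of $V$. This Taylor expansion can be differentiated.

**Lemma 7.** *If $\theta$ is $\Gamma$-regular and $L$ is large, then the Jacobians $\partial\boldsymbol X_t/\partial\boldsymbol X_s$, their inverses, $D\Phi_L(\theta)$ and $D^2\Phi_L(\theta)$ are bounded by a constant $C(\Gamma)$.*

*Proof.* Vary $\boldsymbol X_s$ and $\theta$ along directions of norm at most one. Let $h_\ell$ be the resulting variation of $\omega_\ell$, and let $\boldsymbol X'_\ell,\boldsymbol X''_\ell$ be the first two derivatives of $\boldsymbol X_\ell$. The pair $(\omega,h)$ is regular by Lemma 5(b).

As long as $\|\boldsymbol X'_\ell\|,\|\boldsymbol X''_\ell\|\le2$, the triple $(\boldsymbol X_\ell,\boldsymbol X'_\ell,\boldsymbol X''_\ell)$ satisfies a recursion as in Lemma 6, driven by $(\omega,h)$. Apply that lemma up to the first exit time. It shows that the triple moves by at most $1/2$ while $\Delta_{st}\le\Delta_1$, for some $\Delta_1(\Gamma)>0$.

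A block of layers of relative length at most $\Delta_1$ therefore has bounded first and second derivatives in its input and weights. Its input Jacobian is within $1/2$ of the identity. The network is a composition of $O(1/\Delta_1)$ such blocks. ∎

### B.2 Proof of Theorem 2(i)

By Lemma 5, with probability at least $1-\delta/2$, all $\theta$ in the ball are $\Gamma$-regular for one constant $\Gamma$. We work on this event. Lemma 7 gives the upper bounds.

**Step 1. [Backpropagation]** Take a unit vector $\pi_L\in T_{\boldsymbol X_L}\mathcal M$, and put $\pi_\ell=(\partial\boldsymbol X_L/\partial\boldsymbol X_\ell)^\top\pi_L$. By Lemma 7, $|\pi_\ell|\le C$, and the projection of $\pi_0$ on $T_{\boldsymbol X}\mathcal M$ has norm at least $1/C$. Also,
$$
\pi_{\ell+1}=\pi_\ell-\sum_kDF_k(\boldsymbol X_\ell)^\top\pi_\ell\,\omega_\ell^k+O(1/L).
$$
For a smooth vector field $U$, let $g_U(\ell)=\langle\pi_\ell,U(\boldsymbol X_\ell)\rangle$. Lemma 6 applied to $(\boldsymbol X_\ell,\pi_\ell)$, followed by Taylor's formula, gives
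$$
g_U(t)-g_U(s)=\sum_kg_{[F_k,U]}(s)\,w_{st}^k+O(\Delta_{st}^{4/5}). \tag{9}
$$
In particular, $g_U$ is bounded and $2/5$-Hölder as a function of $\ell/L$. The chain rule gives
$$
\big\langle\pi_L,\partial\Phi_L/\partial V_\ell^k\big\rangle=L^{-1/2}\big(g_{F_k}(\ell)+O(L^{-1/2})\big). \tag{10}
$$

By Thm. 1, the brackets $[F_{k_1},[F_{k_2},\dots]]$ up to some length $m$ span $T_{\boldsymbol X}\mathcal M$. One of them therefore satisfies $|g_U(0)|\ge\varepsilon_m$, for a constant $\varepsilon_m>0$. From now on, $C$ is a common constant for these finitely many brackets. It does not depend on $\theta$ or $\pi_L$.

**Step 2. [Removing one bracket]** We claim that for all $\varepsilon,\delta'>0$ there is $\varepsilon'\in(0,\varepsilon)$ with the following property. For large $L$, outside an event of probability $\delta'$,
$$
\max_{k,\ell}|g_{[F_k,U]}(\ell)|\ge\varepsilon\quad\Longrightarrow\quad\max_\ell|g_U(\ell)|\ge\varepsilon'. \tag{11}
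$$
This holds simultaneously for all $\theta$ in the ball, all $\pi_L$, and all brackets $U$ of length less than $m$.

Partition the layers into a fixed number of nearly equal windows, on each of which every $g_{[F_k,U]}$ varies by at most $\varepsilon/4$. Fill each window with disjoint blocks of $\lfloor\eta L\rfloor$ layers. Put $a=\varepsilon/(8C)$, where $C$ bounds the norm of the vector $(g_{[F_k,U]})_k$. Call a block $[s,t]$ *$k$-aligned* if its increment at initialization satisfies $|w^0_{st}/\sqrt\eta-e_k|\le a$.

The blocks are independent. By the central limit theorem, as $L\to\infty$ the probability of being $k$-aligned tends to a positive limit that does not depend on $\eta$. So for small $\eta$ and large $L$, with probability at least $1-\delta'$, every window has more than $R^2/a^2$ $k$-aligned blocks for every $k$.

By Cauchy–Schwarz, changing the increment of one block by more than $a\sqrt\eta$ contributes more than $a^2$ to $\|\theta-\theta^0\|^2$. Hence, for any $\theta$ in the ball and any $k$, each window still has a block with $|w_{st}/\sqrt\eta-e_k|\le2a$. Take the index $k$ and the window at which the maximum on the left of (11) is attained. On such a block, (9) gives
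$$
|g_U(t)-g_U(s)|\ge\sqrt\eta\Big(\frac{3\varepsilon}4-\frac\varepsilon4\Big)-C\eta^{4/5}\ge\frac{\varepsilon\sqrt\eta}4,
$$
provided $\eta$ is small. This proves (11) with $\varepsilon'=\varepsilon\sqrt\eta/8$.

**Step 3. [Conclusion]** Starting from $\varepsilon_m$, apply the claim successively with $\delta'=\delta/(2m)$ to obtain $\varepsilon_m>\dots>\varepsilon_1>0$. By induction on the length of the bracket, $\max_{k,\ell}|g_{F_k}(\ell)|\ge\varepsilon_1$. By Hölder continuity, some $|g_{F_k}|$ is at least $\varepsilon_1/2$ on a fixed positive fraction of the layers. By (10),
$$
\langle\pi_L,\Theta_L(\theta)\pi_L\rangle=\frac1L\sum_{k,\ell}g_{F_k}(\ell)^2+O(L^{-1/2}),
$$
which is at least a constant $\lambda>0$ for large $L$. ∎

### B.3 Proof of Theorem 2(ii)

Assume that $\theta^0$ is $\Gamma$-regular. The set $\mathcal M^\circ$ is a single orbit of full rank. There is therefore a map
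$$
\Psi(c)=e^{c_JF_{k_J}}\circ\dots\circ e^{c_1F_{k_1}}(\boldsymbol X)
$$
and a point $c^*\in\mathbb R^J$ such that $\Psi(c^*)=\boldsymbol Y$ and $D\Psi(c^*)$ is surjective. Indeed, Krener's construction (Agrachev and Sachkov, 2004, Ch. 8) gives such a composition with surjective differential at some point, and we append flows leading to $\boldsymbol Y$. By Brouwer's theorem, every continuous map into $\mathcal M$ that is uniformly close enough to $\Psi$ on a fixed ball around $c^*$ takes the value $\boldsymbol Y$.

Consider a block of $L'=\eta L+O(1)$ layers with input $\boldsymbol X$. Divide it into $J$ nearly equal parts. On the $j$-th part, add $Jc_je_{k_j}/L'$ to each increment $\omega_\ell^0$. This changes $\theta$ by $O(\eta^{-1/2})$.

We check that the noise has little effect on this block. Put $\varepsilon=(L'/L)^{2/5}$. On the block, $\omega^0/\varepsilon$ is $\Gamma$-regular as a sequence of length $L'$. Apply Lemma 6 to the pair $(\boldsymbol X_\ell,z_\ell)$, where $z_0=0$ and
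$$
z_{\ell+1}=z_\ell+\sum_kF_k(\boldsymbol X_\ell)\,\omega_\ell^{0,k}/\varepsilon,
$$
treating the added control as part of the remainder. It gives $|z_\ell|\le C$, uniformly in $\eta$ for large $L$. The accumulated noise in $\boldsymbol X_\ell$ is therefore $O(\varepsilon)$. The second-order terms sum to $O(\eta+1/L')$.

By Grönwall's inequality, the output of the block is within $O(\eta^{2/5}+1/L')$ of $\Psi(c)$, uniformly on the ball. For small $\eta$ and large $L$, some $c$ thus makes the output exactly $\boldsymbol Y$.

The same argument applies with target $\boldsymbol X$. Take $1/\eta$ to be a large integer, and split the network into $1/\eta$ blocks. Make the last block map $\boldsymbol X$ to $\boldsymbol Y$, and all earlier blocks map $\boldsymbol X$ to itself. The total change in $\theta$ is $O(1/\eta)$. ∎

## C Training Dynamics

### C.1 Proof of Theorem 3

Apply Thm. 2(i) with $R=2$ and failure probability $\delta/2$. In both cases $\mathcal L=\varphi\circ\Phi_L$, where $\varphi$ has bounded first and second derivatives on $\mathcal M$, and $\mathcal L(\theta^0)\le r^2/2$. We first show that, for small $r$, the gradient along $\mathcal M$ satisfies $|\nabla\varphi|^2\ge\mu\varphi$ on $\{\varphi\le r^2/2\}$, with $\mu>0$ independent of $r$.

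In case (i), let $z$ range over the inner products of the output tokens with their targets. Then $\varphi=\sum(1-z)$ and $|\nabla\varphi|^2=\sum(1-z^2)$. On the sublevel set all $z\ge0$, so $\mu=1$ works.

In case (ii), there is $\varepsilon>0$ such that, with probability at least $1-\delta/2$, all initial output tokens $x$ satisfy $|\langle e,x\rangle|\le1-2\varepsilon$. On the sublevel set, these inner products differ from their initial values by at most $2r$. If $2r\le\varepsilon$, then $|P_x^\perp e|^2\ge\varepsilon$ there, so $\mu=2\varepsilon$ works.

Let $C'$ bound $\|\nabla\mathcal L\|$ and $\|\nabla^2\mathcal L\|$ on the ball, and fix a small $\gamma\le1/C'$. Write $\mathcal L_j=\mathcal L(\theta^j)$. As long as the iterates up to $\theta^j$ lie within distance $1$ of $\theta^0$, the next one lies in the ball, and
$$
\mathcal L_{j+1}\le\mathcal L_j-\tfrac\gamma2\|\nabla\mathcal L(\theta^j)\|^2\le\big(1-\tfrac{\gamma\lambda\mu}2\big)\mathcal L_j .
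$$
The same inequalities give
$$
\|\theta^{j+1}-\theta^j\|\le\frac4{\sqrt{\lambda\mu}}\Big(\sqrt{\mathcal L_j}-\sqrt{\mathcal L_{j+1}}\Big).
$$
For $r\le\sqrt{\lambda\mu}/4$, the total length of the trajectory is at most $1$. By induction the estimates hold for all $j$, and the iterates converge.

Finally, by (9) and (10), the function $\ell/L\mapsto\sqrt L\,\nabla_{V_\ell}\mathcal L(\theta^j)$ has $2/5$-Hölder norm at most
$$
C|\nabla\varphi|\le C\lambda^{-1/2}\|\nabla\mathcal L(\theta^j)\|.
$$
Summing along the trajectory gives (3). ∎

### C.2 Proof of Theorem 4

Let $\nu$ be the uniform law on the cube. The invariant law of (4) is $\nu_{\boldsymbol Y}\propto e^{-\mathcal L_{\boldsymbol Y}/T}\nu$. We use its standard interpretation as a Bayesian posterior to transfer Thm. 3(i) from $\nu$ to $\nu_{\boldsymbol Y}$.

**Step 1. [A planted model]** Let $k_T(\boldsymbol Z,\boldsymbol Y)=c_Te^{-\|\boldsymbol Z-\boldsymbol Y\|^2/2T}$, normalized to be a probability density in $\boldsymbol Y\in\mathcal M$. By rotation invariance, $c_T$ does not depend on $\boldsymbol Z$. Define
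$$
\mathbb Q(d\theta,d\boldsymbol Y)=\nu(d\theta)\,k_T(\Phi_L(\theta),\boldsymbol Y)\,d\boldsymbol Y=p_{L,T}(\boldsymbol Y)\,d\boldsymbol Y\;\nu_{\boldsymbol Y}(d\theta),
$$
where $p_{L,T}$ is the marginal density of $\boldsymbol Y$.

Let $q$ be the true density of the target. By Cor. 1, there are a constant $A$ and a compact set $\mathcal K\subset\mathcal M^\circ$ of $q$-probability at least $1-\delta/3$ on which $q\le A$ and $p_1\ge2/A$.

By weak convergence and equicontinuity, $p_{L,T}$ converges uniformly to $\int k_T(\boldsymbol Z,\cdot)p_1(\boldsymbol Z)\,d\boldsymbol Z$ as $L\to\infty$. As $T\to0$, $k_T$ is an approximate identity, and $p_1$ is continuous near $\mathcal K$. Hence $p_{L,T}\ge1/A$ on $\mathcal K$ when $T$ is small and $L$ is large enough given $T$. On $\{\boldsymbol Y\in\mathcal K\}$ we then have
$$
q(\boldsymbol Y)\,d\boldsymbol Y\;\nu_{\boldsymbol Y}(d\theta)\le A^2\,\mathbb Q(d\theta,d\boldsymbol Y). \tag{12}
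$$

**Step 2. [Descent from equilibrium]** Apply Thm. 3(i) with failure probability $\delta'=\delta/(6A^2)$ to obtain $r$, $\gamma$ and $c$. Fix $T$ small enough for Step 1 and for
$$
\mathbb Q\big(\|\boldsymbol Y-\Phi_L(\theta)\|>r\big)\le\delta' .
$$
This probability depends only on $k_T$, so $T$ does not depend on $L$.

Under $\mathbb Q$, the weights have law $\nu$. Gradient descent from $\theta$ therefore satisfies the claimed bound outside an event of $\mathbb Q$-probability $2\delta'$. By (12), if $\boldsymbol Y\sim q$ and $\theta\sim\nu_{\boldsymbol Y}$, it fails with probability at most $\delta/3+2A^2\delta'=2\delta/3$.

**Step 3. [Mixing]** Put $b=2nN$, so that $0\le\mathcal L_{\boldsymbol Y}\le b$. By tensorization, $\nu$ satisfies a Poincaré inequality with a constant $C_\sigma$ independent of the dimension. By the Holley–Stroock bounded perturbation principle, $\nu_{\boldsymbol Y}$ satisfies one with constant $C_\sigma e^{b/T}$ (Bakry et al., 2014, Ch. 4).

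Since $d\nu/d\nu_{\boldsymbol Y}\le e^{b/T}$, the resulting $L^2$ decay for the reversible process (4) gives
$$
\|\operatorname{Law}(\theta_S\mid\boldsymbol Y)-\nu_{\boldsymbol Y}\|_{\mathrm{TV}}\le\exp\Big(\frac b{2T}-\frac{ST}{C_\sigma}e^{-b/T}\Big).
$$
Choose $S$ so that the right side is at most $\delta/3$. This choice depends on neither $L$ nor $\boldsymbol Y$. Together with Step 2, it proves the theorem. ∎

### C.3 Proof of Proposition 1

Write $\Phi(\theta;\boldsymbol x)$ for the output on one sequence. For $g\in O(d)$ we have
$$
\Phi(\theta;g\boldsymbol x)=g\,\Phi(g^\top\theta g;\boldsymbol x), \tag{13}
$$
where conjugation acts on each layer.

(i) At scalar weights, (13) gives $g^\top D\Phi(\theta;g\boldsymbol x)[H]=D\Phi(\theta;\boldsymbol x)[g^\top Hg]$. For each $H$, the right side is a homogeneous quadratic polynomial in $g$ with values in $\mathbb R^{Nd}$. Such polynomials form a space of dimension at most $Nd^5$, which bounds the rank.

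(ii) We have $-\mathrm{Id}\notin G$. For each $h\in\pm G$ other than $\mathrm{Id}$, the condition $hx_1\in\{x_1,\dots,x_N\}$ defines a null set of sequences. This gives admissibility for almost every $\boldsymbol x$.

By (13), the loss is invariant under conjugation of $\theta$ by $G$. At scalar weights, each layer of the gradient therefore commutes with $G$. The action of $G$ is absolutely irreducible, so each layer of the gradient is scalar by Schur's lemma. All iterates thus have scalar value matrices.

With such matrices, the outputs on $g\boldsymbol x$ stay in $g\operatorname{span}(x_1,\dots,x_N)$, which gives the lower bound. Since $N<d$, an arbitrarily small perturbation of the initial output leaves this span. ∎
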